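# Derivative-Free Hessian Estimates for Itô Stochastic T-S Models with Nondegenerate Noise: Two Premise Variables in the Noise, but Not Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line integral approach to Itô stochastic T-S models bounds the Hessian matrix of a Lyapunov function through the derivatives of the membership functions. This paper determines, for nondegenerate noise, how many premise variables the noise may involve if that dependence is to be removed. When it involves at most two, every mean-square exponentially stable model with continuously differentiable memberships has a Lyapunov function whose Hessian is bounded in an integral norm, independently of those derivatives. The drift may involve any number of premise variables. A derivative-free tolerance to membership errors and a controller design follow. With three premise variables, both the estimate and the tolerance can fail. We construct one finite rule base, with drift $-x$ in every rule, and pairs of smooth memberships that are arbitrarily close in the uniform norm. One model of each pair is stable with fixed decay constants. The other diverges exponentially, with probability close to one, from every state outside a small ball.

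## I. Introduction

Membership-dependent Lyapunov functions reduce the conservativeness of quadratic analysis of Takagi-Sugeno (T-S) models, but they usually require bounds on time derivatives of the memberships [1]. The line integral function of Rhee and Won [2] needs no such bounds. Zhou, Han and Zhang [3] carried it over to Itô models, where the derivatives return through the Hessian matrix. They assume $|y\mu'(y)|\le\beta$ for each membership function $\mu$ and obtain a Hessian estimate that grows linearly with $\beta$.

This raises a basic question. Does the dependence on $\beta$ come from the chosen Lyapunov function, or from the model? The answer also decides whether stability can be inferred from approximate membership values alone, as in staircase methods for deterministic models [4]. Classical converse theorems assume bounded derivatives of the coefficients [5]. The recent result on proportional perturbations in [6] starts from bounds on the gradient and Hessian of a Lyapunov function.

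The closest results concern elliptic equations. Dong and Krylov [7] proved Sobolev estimates for coefficients that are measurable in two variables. Nadirashvili [8] and Safonov [9] found nonuniqueness in three dimensions, and Le, Sun and Tran [10] disproved interior $W^{1,1}$ estimates there. In these counterexamples the coefficients may be chosen freely. A T-S model has a fixed finite rule base, and only functions of one variable may be chosen. When these are indicators of finitely many intervals, the result of Bass and Pardoux [11] on piecewise constant coefficients suggests good behavior.

This paper answers the question for nondegenerate noise. This setting requires several Wiener processes, whereas [3] uses one.

- If the noise involves at most two premise variables, mean-square exponential stability implies an integral Hessian estimate and a tolerance to membership errors. Neither depends on $\beta$ (Theorem 1).
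- With three premise variables, there is a rule base for which no choice of Lyapunov function gives such an estimate. Arbitrarily small uniform changes of smooth memberships destroy its stability in the large (Theorem 2).

Theorem 1 rests on [7] and on the Krylov-Safonov estimate [12]. The main contribution is Theorem 2. It uses classical one-dimensional homogenization [13], and the idea of iterating fine structures comes from [8], [9] and from laminate constructions such as [14]. The new step is to realize an expanding recursion within one finite rule base of product form.

Section II states the problem and the tools. Section III proves the two theorems, and Section IV treats controller design. Section V gives a model with crisp fuzzy sets that has both a stable and an unstable solution. Section VI concludes the paper.

Throughout, $A^\tau$ is the transpose of $A$, and $\nabla V$ and $D^2V$ are the gradient and Hessian of $V$. Probability and expectation are written $\mathcal P$ and $\mathbb E$. The constant $C$ may change from line to line.

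## II. Problem Formulation and Preliminaries

Let $n\ge2$ and consider the following rules.

**Plant Rule** $i$: **If** $x_1$ is $F_1^{\alpha_{i1}}$, $\dots$, and $x_n$ is $F_n^{\alpha_{in}}$, **then**
$$dx=(A_ix+B_iu)\,dt+\sum_{k=1}^{n_w}C_{ik}x\,dW_k .$$

The $W_k$ are independent Wiener processes. Each variable has finitely many fuzzy sets, and there is one rule for each combination. The family of matrices is called the *rule base*. The memberships satisfy $\mu_j^\alpha\ge0$ and $\sum_\alpha\mu_j^\alpha=1$, and $h_i(x)=\prod_j\mu_j^{\alpha_{ij}}(x_j)$. Under a feedback $u(x)$, the model is
$$dx=b(x)\,dt+\sum_kC_k(x)x\,dW_k,\tag{1}$$
where $b=\sum_ih_i(A_ix+B_iu)$ and $C_k=\sum_ih_iC_{ik}$. Its generator is
$$\mathcal LV=b^\tau\nabla V+\tfrac12\operatorname{tr}(\Sigma D^2V),\qquad \Sigma=\sum_kC_kxx^\tau C_k^\tau .$$

**Assumption 1.** The memberships are continuously differentiable. The feedback is locally Lipschitz away from the origin, and $|u(x)|\le G|x|$.

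This covers $u=0$ and the usual controller $u=\sum_ih_iK_ix$.

**Assumption 2.** There is $c_0>0$ such that $\Sigma(x)\ge c_0|x|^2I$ for all $x$ and all membership values.

**Definition 1.** A rule base has *noise order* at most $\nu$ if, after renumbering the states, $C_{ik}$ depends on $i$ only through $\alpha_{i1},\dots,\alpha_{i\nu}$. Model (1) is *$(M,\lambda)$-stable*, where $M,\lambda>0$, if $\mathbb E|x(t)|^2\le Me^{-\lambda t}|x_0|^2$ for all $x_0$ and $t\ge0$.

Since the drift and noise are bounded by $C|x|$, every weak solution with $x_0\ne0$ avoids the origin and satisfies the standard bound
$$\mathbb E\sup_{t\le T}|x(t)|^q\le C_{q,T}|x_0|^q,\qquad q\in\mathbb R.\tag{2}$$
It follows that $(M,\lambda)$-stability implies stochastic asymptotic stability in the large.

For $\rho>0$, the process $x/\rho$ solves a model with the same rule base and the same $G$. We therefore use the scale-invariant norms
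$$\|f\|_p=\sup_{\rho>0}\Big(\int_{1\le|x|\le2}|f(\rho x)|^p\,dx\Big)^{1/p}.$$
A uniform pointwise bound on a Hessian implies a bound in each of them.

In the next two facts, $\mathcal Mv=\operatorname{tr}(aD^2v)+b^\tau\nabla v$ on $\mathbb R^n$, with measurable coefficients, $\Lambda^{-1}I\le a\le\Lambda I$ and $|b|\le\Lambda$.

**Fact 1** ([7, Theorem 2.8]). Suppose that $a$ is $\Lambda$-Lipschitz in $(x_3,\dots,x_n)$. There is $p_0>2$, depending only on $\Lambda$, such that for $p\in(2,p_0)$ and $v\in W^{2,p}(\mathbb R^n)$,
$$\|v\|_{W^{2,p}}\le C\|\mathcal Mv-\lambda_0v\|_{L^p}.$$
Here $C$ and $\lambda_0\ge1$ depend only on $n,\Lambda,p$. The usual cutoff and interpolation argument gives the corresponding interior estimate.

**Fact 2** ([12]). Bounded classical solutions of $\mathcal Mv=f$, with $f$ bounded, or of $\partial_tv=\mathcal Mv$ satisfy interior Hölder estimates. The exponent and constant depend only on $n$, $\Lambda$, the domains, and the bounds on $v$ and $f$.

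The following lemma shows that a Lyapunov inequality may be violated by a term that is small in the mean.

**Lemma 1.** Let Assumptions 1 and 2 hold, with noise order at most two. Take $p\in(2,p_0)$, where $p_0$ is determined by the rule base and $G$. Let $V\in C^2(\mathbb R^n\setminus\{0\})$ satisfy $H^{-1}|x|^2\le V\le H|x|^2$. Suppose that every $\rho^{-2}V(\rho\,\cdot)$ has $C^\kappa$ norm at most $H$ on $\{1/2\le|x|\le2\}$, for some $\kappa\in(0,1)$. There are $\delta_0,M',\lambda'>0$, depending only on the rule base and $G,H,\kappa,p$, such that
$$\big\|(\mathcal LV+|x|^2)^+/|x|^2\big\|_p\le\delta_0$$
implies $(M',\lambda')$-stability.

*Proof:* By scaling, let $|x_0|=1$. Let $Q$ be the cube with center $x_0$ and half-side $1/(2n)$. Let $\zeta$ be the minimum of $1$ and the exit time from $Q$. Extend the coefficients outside $Q$ by coordinatewise projection onto $Q$. The extended operator satisfies Fact 1 with constants independent of the memberships.

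Choose $0\le f\in C_c^\infty$ with $f\ge\mathcal LV+|x|^2$ on $Q$ and $\|f\|_{L^p}\le C\delta_0$. For the extended diffusion, put
$$v(y)=\mathbb E_y\int_0^\infty e^{-\lambda_0t}f(x(t))\,dt .$$
Its coefficients are bounded and Lipschitz, so $v\in W^{2,p}$ and $v$ solves the resolvent equation. Fact 1 gives $\|v\|_{L^p}\le C\delta_0$. Thus, for small $r$, some $y$ with $|y-x_0|\le r$ has $v(y)\le C\delta_0r^{-n/p}$.

Bounded coefficients also give $\mathbb E_y\int_0^\zeta|x|^2dt\ge c_1>0$. By Itô's formula,
$$\mathbb E_yV(x(\zeta))\le V(y)-c_1+C\delta_0r^{-n/p}.$$
The left side is uniformly Hölder in $y$ near $x_0$, by the parabolic part of Fact 2. So is $V$, by hypothesis. Choosing first $r$ and then $\delta_0$ small yields
$$\mathbb E_{x_0}V(x(\zeta))\le(1-c_2)V(x_0),\qquad 0<c_2<1 .$$

Repeating the construction gives stopping times $\zeta_k\le k$ with $\mathbb EV(x(\zeta_k))\le(1-c_2)^kV(x_0)$. Their increments are at most one and have conditional means bounded below, so $\zeta_k\to\infty$ almost surely. Moreover, $|x(t)|\le2|x(\zeta_k)|$ on $[\zeta_k,\zeta_{k+1}]$. Hence
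$$\mathbb E|x(t)|^2\le4H^2|x_0|^2\sum_{k>t-1}(1-c_2)^k .\qquad\blacksquare$$

## III. Stochastic Stability Analysis

We first treat noise order at most two. The matrices $A_i$ and $B_i$ may depend on all the premise variables.

**Theorem 1.** Let Assumptions 1 and 2 hold, let the noise order be at most two, and let (1) be $(M,\lambda)$-stable. There are $p>2$ and $H,\delta,M',\lambda'>0$, depending only on the rule base and $G,M,\lambda$, with the following properties.

i) Some $V\in C^2(\mathbb R^n\setminus\{0\})$ satisfies
$$H^{-1}|x|^2\le V\le H|x|^2,\qquad\mathcal LV=-|x|^2,\qquad\big\|\nabla V/|x|\big\|_p+\|D^2V\|_p\le H.\tag{3}$$

ii) Let $\hat h,\hat u$ come from other memberships and another feedback satisfying Assumption 1 with the same $G$. If $\|\hat h-h\|_1+\|(\hat u-u)/|x|\|_1\le\delta$, the resulting model is $(M',\lambda')$-stable.

*Proof:* Put $V(y)=\mathbb E_y\int_0^\infty|x(t)|^2dt$. Stability gives the upper bound on $V$, and $\mathcal L|x|^2\ge-C|x|^2$ gives the lower bound. The integral converges locally uniformly, so $V$ is continuous. By the strong Markov property, $V$ agrees on each ball away from the origin with the classical solution of $\mathcal Lv=-|x|^2$ having boundary values $V$.

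Apply Facts 1 and 2 to $\rho^{-2}V(\rho\,\cdot)$ on finitely many cubes covering $\{1/2\le|x|\le2\}$, extending the coefficients as in Lemma 1. This gives (3) and the Hölder bound required by that lemma.

For ii), let $e=|\hat h-h|+|\hat u-u|/|x|$, which is bounded. Then
$$|\hat{\mathcal L}V+|x|^2|/|x|^2\le Ce\,\big(|\nabla V|/|x|+|D^2V|\big).$$
Fix $p_1\in(2,p)$. By Hölder's inequality, the $\|\cdot\|_{p_1}$ norm of the right side is at most $C\delta^{1/p_1-1/p}$. Lemma 1 applies when $\delta$ is small. $\blacksquare$

The next theorem shows that the number two cannot be increased.

**Theorem 2.** For every $n\ge3$ there are constants $M,\lambda>0$ and a rule base with $A_i=-I$, $B_i=0$ and noise order three, satisfying Assumption 2, with the following property. For all $\delta\in(0,1)$ and $H>0$ there are $C^\infty$ membership families $\mu^-$ and $\mu^+$, obeying $|y\mu'(y)|\le\beta$ for some finite $\beta$, such that:

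i) They differ only in two membership functions of $x_3$, and by at most $\delta$ at every point.

ii) The model with $\mu^-$ is $(M,\lambda)$-stable.

iii) For the model with $\mu^+$ and every $|x_0|\ge\delta$, with probability at least $1-\delta$, $|x(t)|\to\infty$ exponentially fast.

iv) For the model with $\mu^-$, no $V\in C^2(\mathbb R^n\setminus\{0\})$ satisfies
$$0\le V\le H|x|^2,\qquad\mathcal LV\le-|x|^2,\qquad\|D^2V\|_2\le H.$$

The proof uses four lemmas. Lemmas 2 and 3 concern a finite averaging procedure. Lemmas 4 and 5 realize it by a stochastic model.

**Materials.** A *material* is a positive vector $a=(1,a_2,a_3)$, and we put $a_j=a_3$ for $j>3$. We write $[X,Y]$ for the material proportional to $(X,Y,1)$.

A rule with material $a$ has drift matrix $-I$ and noise matrices $\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_n})J$. Here $J$ runs through $I$ and the matrices $e_ke_l^\tau-e_le_k^\tau$, $k<l$. Since $\sum_JJxx^\tau J^\tau=|x|^2I$, rules with materials $a^i$ give
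$$\mathcal L=-x^\tau\nabla+\tfrac12|x|^2\sum_{j=1}^na_j(x)\partial_{jj},\qquad\sqrt{a_j(x)}=\sum_ih_i(x)\sqrt{a^i_j}.\tag{4}$$
Thus Assumption 2 holds. Let $\mathcal A$ be the set of materials with entries in $[\Lambda^{-1},\Lambda]$, where $\Lambda$ will be large enough to include all rule materials. Put
$$\mathcal A_-=\{a\in\mathcal A:a_2,a_3\le1/(2n)\},\qquad\mathcal A_+=\{a\in\mathcal A:a_2,a_3\ge32\}.$$

**Tables.** Consider words of binary letters, grouped into *generations* $(\sigma_k,s_k^1,s_k^2,s_k^3)$, $k\ge1$. The four letters have *directions* $3,1,2,3$. Under a product probability $\theta$, they equal $1$ with probabilities $\varepsilon,\frac12,\frac12,\frac12$.

A *table* of length $l$ assigns $a(d)\in\mathcal A$ to every word $d$ of that length. Extend it backward to shorter words. If the letter $c$ following $w$ has direction $j$, set
$$\pi(c|w)=\frac{\theta(c)/a_j(wc)}{\sum_{c'}\theta(c')/a_j(wc')},\qquad a(w)=\sum_c\pi(c|w)a(wc).$$
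These definitions give
$$\pi(c|w)=\theta(c)\frac{a_j(w)}{a_j(wc)},\qquad\frac{a(w)}{a_j(w)}=\sum_c\theta(c)\frac{a(wc)}{a_j(wc)}.\tag{5}$$
In particular, a letter of direction $3$ averages the coordinates $[X,Y]$ arithmetically. Products of the weights $\pi(c|w)$ define a probability $\pi$ on words. The value $a(\emptyset)$ is the *root* of the table.

**Lemma 2.** If a set $E$ of completions of $w$ is determined by the letters of a single direction $j$, then $\pi(E|w)\le\Lambda^2\theta(E|w)$.

*Proof:* It suffices to show that $\sum_{d\in E}\pi(d|w)a_j(d)=a_j(w)\theta(E|w)$. Use backward induction on the length of $w$. If the next letter has direction $j$, apply the first identity in (5). Otherwise $\theta(E|wc)=\theta(E|w)$, and the definition of $a(w)$ applies. $\blacksquare$

**The rule base.** Define
$$O=[\varepsilon^2,\varepsilon],\qquad U_0=[1,\varepsilon^{-1}],\qquad U_1=[\varepsilon^{-2},\varepsilon^{-1}],\qquad Z_t=[1,(1+t)^2/2].$$
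Let $U_\sigma^*=2U_\sigma-O$ in the coordinates $[X,Y]$. By (4), mixing rules with materials $Z_0,Z_1$ in proportions $1-t,t$ gives $Z_t$.

Fix an integer $m$. The fuzzy sets of $x_1$ and of $x_2$ are labeled by $\mathbb Z_{2m+1}\cup\{\infty,\circ\}$. Those of $x_3$ are labeled by $(\mathbb Z_{2m+1}\times\{0,1\})\cup\{\infty_0,\infty_1,\circ\}$. Each remaining variable has one fuzzy set. The first applicable case below gives the material of a rule.

1. If some label is $\circ$, use $a^\circ=(1,\frac1{2n},\frac1{2n})$.
2. If the third label is $\infty_i$, use $Z_i$ when the first two labels are both $\infty$, and $O$ otherwise.
3. Let the labels be $k_1,k_2,(k_3,\sigma)$. For $j=1,2$, let $\Delta_j\in[-m,m]$ represent $k_j-k_3$, with $\Delta_j=+\infty$ if $k_j=\infty$. Use $U_0^*$ if $\sigma=0$ and $0=\Delta_1\le\Delta_2$. Use $U_1^*$ if $\sigma=1$ and $\min(\Delta_1,\Delta_2)=0$. Use $O$ otherwise.

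Only six materials occur, so $\Lambda$ can be fixed independently of $m$.

Call a letter $s_k^j=1$ a *stop*. For a word of $K$ generations, let $k_j$ be the first $k$ with $s_k^j=1$, or $\infty$ if there is none. Assign it the labels $k_1,k_2,(k_3,\sigma_{k_3})$, with finite $k_j$ reduced modulo $2m+1$. If $k_3=\infty$, assign the weights $1-t,t$ to $\infty_0,\infty_1$ instead. The rules then define a table $a^t$ for each $t\in[0,1]$.

The label of $x_j$ uses only letters of direction $j$. A word without stops is called *active*. The parameter $t$ affects only the active words of full length, where $a^t=Z_t$.

**Lemma 3.** There are $R,\varepsilon,m$, depending only on $n$, with the following property. For every large $K$ there are $t_\pm\in[0,1]$ such that
$$|t_+-t_-|\le2R(2/3)^K,\qquad a^{t_\pm}(\emptyset)\in\mathcal A_\pm.\tag{6}$$
Moreover, the weights of $a^{t_+}$ on words of length $4K$ satisfy
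$$\sum_{d\ \mathrm{active}}\pi(d)^2/\theta(d)\le\Lambda^4.\tag{7}$$

*Proof: Step 1: Words with a stop.* Let $w$ have $k$ generations, with its first stop in generation $k$. Consider a completion for which no finite $k_j$ exceeds $k+m$. Reduction modulo $2m+1$ then preserves all finite differences $k_j-k_3$. The material of this completion is therefore

- $U_0^*$, if $\sigma_k=0$ and $s_k^1=s_k^3=1$;
- $U_1^*$, if $\sigma_k=s_k^3=1$ and $(s_k^1,s_k^2)\ne(0,0)$;
- $O$ in all other cases.

Call this the *ideal value* of $w$. By Lemma 2, the other completions have total $\pi$-probability at most $3\Lambda^22^{-m}$. Thus each entry of $a^t(w)$ is within $3\Lambda^32^{-m}$ of the ideal one. Also, $a^t(w)$ depends neither on $t$ nor on $\sigma_1,\dots,\sigma_{k-1}$.

*Step 2: The recursion.* All active words of $k$ generations have the same value $z_k(t)$, and $z_K(t)=Z_t$. By (5), $z_{k-1}=F_k(z_k)$. The map $F_k$ does not depend on $t$. It depends smoothly on its argument and on the fourteen values from Step 1.

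We compute it when these values are ideal. Let $z_k=[X,Y]$ and put
$$X'=X+\varepsilon^2,\quad Y'=Y+\varepsilon,\quad S_0=X'+\varepsilon Y',\quad S_1=Y'+\varepsilon X'.$$
First average over $s_k^3$. For $(s_k^1,s_k^2)=(0,0)$, the result is proportional to $(X',Y',2)$. For the other pairs it is $U_1$ if $\sigma_k=1$. If $\sigma_k=0$, it is $U_0$ when $s_k^1=1$ and $O$ otherwise.

Next average over $s_k^2$ and then $s_k^1$. Up to positive factors, $(X',Y',2)$ becomes successively
$$\begin{aligned}
\sigma_k=0:&\quad(S_0,\ 2Y',\ 2+Y'/\varepsilon),&&(2S_0,\ 2Y'+S_0/\varepsilon,\ 2+Y'/\varepsilon+S_0),\\
\sigma_k=1:&\quad(S_1/\varepsilon,\ 2Y',\ 2+\varepsilon Y'),&&(2S_1/\varepsilon,\ 2Y'+S_1,\ 2+\varepsilon Y'+\varepsilon S_1).
\end{aligned}$$
Averaging over $\sigma_k$ gives the ideal map
$$(X,Y)\mapsto(1-\varepsilon)\frac{(2\varepsilon S_0,\ S_0+2\varepsilon Y')}{Y'+2\varepsilon+\varepsilon S_0}+\frac{(2S_1,\ 2\varepsilon Y'+\varepsilon S_1)}{2+\varepsilon Y'+\varepsilon S_1}.$$
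As $\varepsilon\to0$, it converges in $C^1$ on compact subsets of the positive quadrant to
$$F(X,Y)=(Y,\ X/Y).\tag{8}$$

*Step 3: Expansion.* Let $\varphi=(1+\sqrt5)/2$ and use the coordinates
$$\xi=\log X-\varphi\log Y,\qquad\eta=\varphi\log X+\log Y.$$
In them, $F(\xi,\eta)=(-\varphi\xi,\eta/\varphi)$, and
$$\log a_2=-\frac{\varphi^2\xi+\eta/\varphi}{1+\varphi^2},\qquad\log a_3=-\frac{\xi+\varphi\eta}{1+\varphi^2}.$$
Let $\mathcal R=\{|\xi|\le R,\ |\eta|\le1\}$. Fix $R\ge1$ so that $a_2,a_3\le1/(2n)$ on the edge $\xi=R$ and $a_2,a_3\ge32$ on the edge $\xi=-R$.

Choose first $\varepsilon$ small and then $m$ large. By Steps 1 and 2, we can ensure that $F_k-F$ has size and Lipschitz constant at most $1/10$ on $\mathcal R$, in the maximum norm, for all $k$ and $K$. We also require $4\varepsilon\le\min_{\mathcal R}Y$, and $Y\le2\varepsilon$ for all words with ideal value $O$.

If two points of $\mathcal R$ satisfy $|\Delta\eta|\le|\Delta\xi|$, their images under $F_k$ satisfy
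$$|\Delta\xi'|\ge(\varphi-\tfrac1{10})|\Delta\xi|\ge\tfrac32|\Delta\xi|,\qquad|\Delta\eta'|\le(\varphi^{-1}+\tfrac1{10})|\Delta\xi|\le|\Delta\xi'|.$$
The bound $|\eta|\le1$ is preserved. If $|\xi|\ge1$, then $\xi$ changes sign and $|\xi'|\ge\frac32|\xi|$.

Along the curve $Z_t$ we have $|\eta|\le1$, $|\Delta\eta|\le|\Delta\xi|$ and $|\Delta\xi|\ge|\Delta t|$, and $\xi$ covers $[-1,1]$. Put $R_i=\min\{(3/2)^i,R\}$. Induction gives nested intervals $I_i$ on which $z_{K-i}(t)$ lies in $\mathcal R$, its coordinate $\xi$ maps $I_i$ onto $[-R_i,R_i]$, and $|\Delta\xi|\ge(3/2)^i|\Delta t|$. Once $R_K=R$, the endpoints of $I_K$ satisfy (6).

*Step 4: The weights.* Put $\tilde a=a/a_3$. By (5),
$$\frac{\pi(d)}{\theta(d)}=\frac{a_3(\emptyset)}{a_3(d)}\prod\frac{\tilde a_j(w)}{\tilde a_j(wc)},$$
where the product runs over the nonempty prefixes $wc$ of $d$, and $j$ is the direction of $c$. Also by (5), $\tilde a_j(w)$ is the weighted harmonic mean of the values $\tilde a_j(wc)$. Factors of direction $3$ thus equal one, and all others are at most two.

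Let $d$ be active, $t=t_+$ and $\sigma_k=0$. At the letter $s_k^2$, the stopped child has $Y\le2\varepsilon$. The active child has $Y\ge\frac12\min_{\mathcal R}Y\ge2\varepsilon$, because $z_k(t_+)\in\mathcal R$. This factor is therefore at most one. A generation contributes at most $2$ if $\sigma_k=0$ and at most $4$ if $\sigma_k=1$. Since $\varepsilon\le1/4$, the sum in (7) is at most $\Lambda^4[(4+16\varepsilon)/8]^K\le\Lambda^4$. $\blacksquare$

The rule base is now fixed. A *field* is a Borel map $a:\mathbb R^n\to\mathcal A$. A *solution* for $a$ is a solution of the martingale problem for the operator in (4), or equivalently a weak solution of the stochastic equation [15]. Uniqueness is not assumed.

**Lemma 4.** Let $\mathcal O=\mathcal O_1\times\mathcal O_2\times\mathcal O_3\times\mathbb R^{n-3}$, where each $\mathcal O_j\subset\mathbb R\setminus\{0\}$ is open with null complement. Let $a$ be a field that is continuous on $\mathcal O$. Consider solutions for fields $a^N$ whose initial states tend to $x_0\ne0$. Suppose that
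$$\mathbb E^N\Big|\int_{t_1}^{t_2}g(x)\,(a^N-a)(x)\,dt\Big|\to0\tag{9}$$
for all $t_1<t_2$ and $g\in C_c^\infty(\mathcal O)$. Then a subsequence converges in law to a solution for $a$, and the moments $\mathbb E|x(t)|^q$, $q\in\mathbb R$, converge along it.

*Proof:* Linear growth and (2) give tightness and uniform integrability. Tanaka's formula bounds the expected local time of $x_j$, uniformly in the level and in $N$. The occupation formula then gives
$$\mathbb E^N\int_0^T|x|^2g(x_j)\,dt\le C_T\int_{\mathbb R}g\tag{10}$$
for Borel $g\ge0$. Any limit law satisfies (10) for continuous $g$, and hence for Borel $g$.

Take $f\in C_c^\infty(\mathbb R^n)$ and cutoffs $\psi_j\in C_c^\infty(\mathcal O_j)$ increasing to one on $\mathcal O_j$. In the martingale identity for $f$, multiply the second-order terms by $\prod_{j\le3}\psi_j(x_j)$. By (10), the error tends to zero with the cutoffs, uniformly in $N$ and also under the limit law. For fixed cutoffs, (9) allows us to replace $a^N$ by $a$. The resulting functional of the path is bounded and continuous, so the identity passes to the limit. $\blacksquare$

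Given positive integers $N_1,N_2,\dots$, define the letters of a point $x$ as follows. If the $l$th letter has direction $j$, it equals $1$ exactly when the fractional part of $N_l\log|x_j|$ is less than its $\theta$-probability of being $1$.

A table and a radius $r\in[0,\infty]$ then define a field. It equals $a^\circ$ where $\min_{j\le3}|x_j|\le r$, and elsewhere it equals the table value of the word of $x$. Dilation by an integer power of $e$ changes only $r$. Define
$$\Phi_l^-=\sup\frac{\mathbb E|x(T)|^2}{|x_0|^2},\qquad\Phi_l^+=\sup\frac{\mathbb E|x(T)|^{-1/8}}{|x_0|^{-1/8}}.$$
The suprema run over tables of length $l$ with root in $\mathcal A_-$ and $\mathcal A_+$, respectively, over $x_0\ne0$, and over all solutions. All radii are allowed in $\Phi_l^-$, while $r=0$ in $\Phi_l^+$.

**Lemma 5.** There is $T$ such that $\Phi_0^\pm<1/2$. For fixed $N_1,\dots,N_l$,
$$\limsup_{N_{l+1}\to\infty}\Phi_{l+1}^\pm\le\Phi_l^\pm .$$

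*Proof:* A field with values in $\mathcal A_-$ satisfies $\mathcal L|x|^2\le-\frac12|x|^2$. For a constant $a\in\mathcal A_+$, put
$$\varrho^2=\frac{x_1^2}4+\sum_{j\ge2}\frac{x_j^2}{a_j},\qquad s=\frac{x_1^2}{4\varrho^2}\in[0,1].$$
Direct differentiation gives
$$\mathcal L\varrho^{-1/8}=\tfrac18\varrho^{-1/8}\Big\{1-\frac{|x|^2}{2\varrho^2}\Big[n-\tfrac34-\tfrac{17}8\big(1-\tfrac34s\big)\Big]\Big\}.$$
The square bracket is at least $\frac18+s$, and $|x|^2/\varrho^2\ge4s+32(1-s)$. Their product is at least $4s^2+4(1-s)\ge3$. Hence $\mathcal L\varrho^{-1/8}\le-\frac1{16}\varrho^{-1/8}$. The norms $\varrho$ and $|x|$ are uniformly equivalent, and by (10) no time is spent on coordinate hyperplanes. This proves the first claim.

For the second, take a sequence attaining the upper limit, with $N=N_{l+1}\to\infty$. After dilations and passage to a subsequence, the initial states converge in $\{1\le|x|\le e\}$, the radii converge in $[0,\infty]$, and the tables $a^N$ converge. Reduce the limit table to length $l$ by (5). Its root lies in the same closed set $\mathcal A_\pm$. Let $\mathcal O_j$ omit $0$, $\pm r$ and the jumps of the first $l$ letters. By Lemma 4, it suffices to check (9) for the field of the reduced table.

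We may assume that $g$ is supported in a compact box in $\mathcal O$. If the box lies in $\{\min_{j\le3}|x_j|<r\}$, the fields eventually agree on it. Otherwise the first $l$ letters form a constant word $w$ there. Let $c(x_j)$ be the next letter. For a component $i$, solve
$$\chi_N''(y)=\frac{a_i^N(wc(y))-a_i^N(w)}{a_j^N(wc(y))}$$
with zero initial data at one end of the $x_j$-interval of the box. By (5), the right side is a bounded periodic function of $N\log|y|$ with mean zero. Thus $\chi_N$ and $\chi_N'$ are $O(1/N)$ on the interval.

Apply Itô's formula, in its form for functions of $x_j$ with Lipschitz derivative, to $g(x)\chi_N(x_j)/|x|^2$. Its drift is
$$\tfrac12g(x)\,[a_i^N(wc(x_j))-a_i^N(w)]+O(1/N).$$
Its increment and its martingale part are $O(1/N)$ in $L^2$. Since $a^N(w)$ converges, (9) follows. $\blacksquare$

*Proof of Theorem 2:* We choose the parameters in this order: $K$ large, then $N_1,\dots,N_{4K}$ successively large, then a smoothing width $\vartheta$ and a radius $r>0$ small. By Lemmas 3 and 5, we may require $|t_+-t_-|\le\delta$ and $\Phi_{4K}^\pm<1/2$.

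Give $x_j$, $j\le3$, the label $\circ$ when $|x_j|\le r$. Elsewhere use the labels determined by its letters, with $t=t_\pm$. These are one-variable step memberships, and their fields are those of the tables $a^{t_\pm}$. Convolve them in $\log|x_j|$ with a smooth probability density supported in $[-\vartheta,\vartheta]$. The results $\mu^\pm$ are constant near zero, smooth on $\mathbb R$, and satisfy $|y\mu'(y)|\le C/\vartheta$. They differ only in the memberships of $\infty_0$ and $\infty_1$, by at most $|t_+-t_-|$. This proves i).

*Parts ii) and iii).* There is $\vartheta_0>0$ such that, for $\vartheta\le\vartheta_0$ and all $r>0$,
$$\begin{aligned}
\mathbb E|x(T)|^2&\le\tfrac12|x_0|^2&&\text{for }\mu^-\text{ and all }x_0,\\
\mathbb E|x(T)|^{-1/8}&\le\tfrac12|x_0|^{-1/8}&&\text{for }\mu^+\text{ and }|x_0|\ge r/\vartheta_0.
\end{aligned}\tag{11}$$
Otherwise take counterexamples with $\vartheta_0\to0$ and dilate them so that $1\le|x_0|\le e$. Along a subsequence the radii converge, and in the second case their limit is zero. On each compact subset of the corresponding set $\mathcal O$, the fields eventually equal the limiting step field. Lemma 4 then contradicts $\Phi_{4K}^\pm<1/2$.

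The first line of (11), the Markov property and (2) prove ii). The constants $M,\lambda$ depend only on $n,\Lambda,T$.

For iii), let $\rho=r/\vartheta_0$, and let $\zeta$ be the first $k$ with $|x(kT)|<\rho$. By (11), $2^{k\wedge\zeta}|x((k\wedge\zeta)T)|^{-1/8}$ is a nonnegative supermartingale. Therefore
$$\mathcal P(\zeta<\infty)\le(\rho/|x_0|)^{1/8},$$
which is at most $\delta$ for $|x_0|\ge\delta$ when $r$ is small. By (2),
$$\mathbb E\Big[1_{\{\zeta>k\}}\sup_{kT\le t\le(k+1)T}|x(t)|^{-1/8}\Big]\le C2^{-k}|x_0|^{-1/8}.$$
The Borel-Cantelli lemma gives exponential divergence almost surely on $\{\zeta=\infty\}$.

*Part iv).* Let $\mathcal V$ be the set of $V\in C^2(\mathbb R^n\setminus\{0\})$ with $0\le V\le H|x|^2$ and $\|D^2V\|_2\le H$. We construct a nonnegative weight against which $\mathcal LV+|x|^2$ has positive integral for every $V\in\mathcal V$.

Let $\bar a=a^{t_+}(\emptyset)$, with generator $\mathcal L_0$ and formal adjoint $\mathcal L_0^*$. Put $\bar\varrho^2=\sum_jx_j^2/\bar a_j\le|x|^2$ and $\omega_*=|x|^{-2}\bar\varrho^{-n}$. Then
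$$\mathcal L_0^*\omega_*=\big(n|x|^2/\bar\varrho^2-2\big)\omega_*\ge0 .$$
Fix a nonzero $\chi\ge0$ in $C_c^\infty(-1,1)$. For $R_*\ge1$, let $\omega_0=\chi(R_*^{-1}\log|x|)\,\omega_*$. It is supported in $D=\{|\log|x||<R_*\}$, where $\mathcal L_0^*\omega_0\ge-CR_*^{-1}|x|^{-n-2}$. Hence, for $V\in\mathcal V$,
$$J_0(V):=\int\omega_0(\mathcal L_0V+|x|^2)\,dx\ge c_3R_*-CH .$$
The constants $c_3>0$ and $C$ are uniform over $\bar a\in\mathcal A_+$. Fix $R_*$, independently of $K$, so that $J_0\ge3$ on $\mathcal V$. The set $\mathcal V$ is bounded in $W^{2,2}(D)$ and therefore precompact in $W^{1,2}(D)$.

Let $w$ consist of the first $l$ letters of $x$, and let $\mathcal L_l$ be the generator with field $a^{t_+}(w)$. Set
$$\omega_l=\omega_0\,\pi(w)/\theta(w),\qquad J_l(V)=\int\omega_l(\mathcal L_lV+|x|^2)\,dx.$$
Let the next letter have direction $j$. Each coefficient in $J_{l+1}-J_l$ is a finite sum of terms $g(x)f(N_{l+1}\log|x_j|)$. Here $g$ is bounded and independent of $N_{l+1}$, and $f$ is periodic with mean zero. The coefficient of $\partial_{jj}V$ vanishes identically, by the first identity in (5).

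In a term containing $\partial_{ii}V$ with $i\ne j$, approximate $g$ in $L^2$ by a function in $C_c^\infty(D)$, and integrate by parts once in $x_i$. The approximation error is uniformly small on $\mathcal V$, and no derivative falls on $f$. Only first derivatives of $V$ remain. Since $f(N_{l+1}\log|x_j|)$ tends weakly to zero, precompactness gives
$$\sup_{\mathcal V}|J_{l+1}-J_l|\to0\qquad\text{as }N_{l+1}\to\infty .$$
In the same successive limits, the indicator of each word $d$ tends weakly to $\theta(d)$. By (7), the scales can thus also be chosen so that
$$J_{4K}\ge2\ \text{ on }\mathcal V,\qquad\int_{\text{active}}\omega_{4K}^2\,dx\le2\Lambda^4\int\omega_0^2\,dx .$$

Keep the weight $\omega_{4K}$, and replace $a^{t_+}$ by $a^{t_-}$ in the generator. These tables differ only on active words, by at most $2|t_+-t_-|$. By the Cauchy-Schwarz inequality, the integral changes by at most $C_H|t_+-t_-|$, where $C_H$ does not depend on $K$. By (6), this is at most $1/2$ if $K$ was chosen large.

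Finally, the field of $\mu^-$ differs from this step field on a subset of $D$ whose measure tends to zero as $\vartheta,r\to0$. Since $\omega_{4K}$ is bounded, this changes the integral by at most $1/2$ for small $\vartheta$ and $r$. The generator of the model with $\mu^-$ therefore satisfies
$$\int\omega_{4K}(\mathcal LV+|x|^2)\,dx\ge1\qquad\text{for all }V\in\mathcal V .$$
This excludes $\mathcal LV\le-|x|^2$. $\blacksquare$

Combining the two theorems gives the following characterization.

**Corollary 1.** Let $n\ge3$ and $\nu\le n$. For unforced models under Assumptions 1 and 2, the following are equivalent.

a) $\nu\le2$.

b) For every rule base of noise order at most $\nu$ and all $M,\lambda$, there is $H$ such that each $(M,\lambda)$-stable model has a $V\in C^2(\mathbb R^n\setminus\{0\})$ with $0\le V\le H|x|^2$, $\mathcal LV\le-|x|^2$ and $\|D^2V\|_2\le H$.

c) For every such rule base and all $M,\lambda$, there is $\delta>0$ such that each $(M,\lambda)$-stable model remains stochastically asymptotically stable in the large under membership changes of uniform size at most $\delta$.

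**Remark 1.** In Theorem 2 the rule base and the constants $M,\lambda$ are fixed before $\delta$ and $H$. The failure is thus not caused by a vanishing decay rate or a growing number of rules. Without noise, every model in that theorem is $\dot x=-x$.

## IV. Fuzzy Controller Design

Theorem 1 ii) already covers a controller $u=\sum_i\hat h_iK_ix$ with inexact memberships. The Hessian estimate also allows a stabilizing feedback, however rapidly it varies, to be replaced by a saturated damping controller whose consequents have a Lipschitz constant independent of $\beta$.

**Controller Rule** $i$: **If** $x_1$ is $F_1^{\alpha_{i1}}$, $\dots$, and $x_n$ is $F_n^{\alpha_{in}}$, **then** $v=B_i^\tau g(x)$.

With implemented basis functions $\hat h_i$, the control is
$$\hat u=-\frac{G|x|\,v}{|v|+\gamma|x|},\qquad v=\sum_i\hat h_iB_i^\tau g(x),\qquad\hat u(0)=0.\tag{12}$$

**Theorem 3.** Let Assumptions 1 and 2 hold with noise order at most two, and suppose that the feedback $u$ makes (1) $(M,\lambda)$-stable. There are $\gamma,\delta,H_1,M',\lambda'>0$, depending only on the rule base and $G,M,\lambda$, and an $H_1$-Lipschitz map $g$ with $g(0)=0$, with the following property. Controller (12) makes the plant $(M',\lambda')$-stable for all continuously differentiable basis functions $\hat h$ with $\|\hat h-h\|_1\le\delta$.

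*Proof:* Take $V$ and $p$ from Theorem 1. Let $\psi$ be a smooth probability density supported in the unit ball. For $\gamma\le1/2$, set
$$g(x)=\int\nabla V(x+\gamma|x|z)\psi(z)\,dz .$$
Moving the derivatives onto $\psi$ and using $V\le H|x|^2$ gives $|g|\le C_\gamma|x|$ and $|Dg|\le C_\gamma$. The maps $x\mapsto x+s|x|z$, $0\le s\le1/2$, are uniformly bi-Lipschitz. Hence (3) gives $\|(g-\nabla V)/|x|\|_p\le C\gamma$.

Put $v_*=\sum_ih_iB_i^\tau\nabla V$. We have $v^\tau\hat u\le-G|x|(|v|-\gamma|x|)$ and $v_*^\tau u\ge-G|x||v_*|$. The generator under (12) therefore satisfies
$$\hat{\mathcal L}V+|x|^2=v_*^\tau(\hat u-u)\le G|x|\big(2|v-v_*|+\gamma|x|\big).$$
For $p_1\in(2,p)$, Hölder's inequality gives $\|(v-v_*)/|x|\|_{p_1}\le C(\gamma+\delta^{1/p_1-1/p})$. Choose $\gamma$ and $\delta$ small and apply Lemma 1. $\blacksquare$

**Remark 2.** If all $B_i$ are equal, controller (12) evaluates no membership function. It is then globally Lipschitz, with a constant independent of $\beta$.

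**Remark 3.** For noise order three, keep the noise of Theorem 2 and take $A_i=0$, $B_i=I$ and $K_i=-I$. This controller achieves fixed decay constants on each nominal plant $\mu^-$. It fails on the plant $\mu^+$, although the membership error is arbitrarily small.

## V. An Example

**Example 1.** For the rule base of Theorem 2, there are Borel memberships with values in $\{0,1\}$ such that (1) has two weak solutions from every $x_0\ne0$. Almost surely, one tends to zero exponentially and the other tends to infinity exponentially.

By Lemma 5, choose an infinite sequence of scales with $\Phi_l^\pm<1/2$ for all $l$, each $N_{l+1}$ being a multiple of $2N_l$. The stop letters of a given direction are then independent fair bits under Lebesgue measure in $\log|x_j|$ modulo one. Thus almost every $x_j$ has a first stop. Label $x_j$ by that stop as in Section III, and use $\circ$ on the remaining null set. Let the memberships be the indicators of these labels.

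Let $\mathcal O_j$ consist of the points that have a stop and at which all letters up to that stop are locally constant. It is open and has null complement. On every compact subset of $\mathcal O$, the fields of the tables $a^{t_\pm}$ with $K$ generations and $r=0$ equal the field of this model once $K$ is large.

Each of these table fields has a solution from $x_0$, by Lemma 4 applied to its smoothings. Conditional laws of solutions are again solutions [15], so the bounds on $\Phi_{4K}^\pm$ can be iterated. Letting $K\to\infty$ in Lemma 4 gives two solutions of the same model with
$$\mathbb E^-|x(kT)|^2\le2^{-k}|x_0|^2,\qquad\mathbb E^+|x(kT)|^{-1/8}\le2^{-k}|x_0|^{-1/8}.$$
The claim follows from (2) and the Borel-Cantelli lemma.

## VI. Conclusion

For Itô T-S models with nondegenerate noise, the threshold for derivative-free analysis lies between two and three premise variables in the noise. With at most two, mean-square exponential stability gives an integral Hessian estimate, a membership tolerance and a controller, all with constants independent of the membership derivatives. With three, one finite rule base defeats the estimate for every choice of Lyapunov function and has no uniform membership tolerance. A general theory must therefore use further information about the memberships, such as the bound introduced in [3].

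The results do not cover degenerate noise, and in particular the case of a single Wiener process. The rule base of Theorem 2 is large, and the proof gives no rate relating $\delta$ to $\beta$. It remains to be determined whether the same failure occurs with two fuzzy sets per variable.
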